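# Polynomial Inapproximability of Fill-In and Factor Size for Elimination in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the following process on a directed graph with $n$ vertices. The vertices are eliminated one at a time, and each elimination adds an arc from every remaining in-neighbor to every remaining out-neighbor. This is sparse LU factorization with diagonal pivots. The goal is to find an ordering which minimizes the *fill-in* (the number of added arcs) or the *factor size* (the number of nonzeros in the factors). In undirected graphs, recursive vertex separation yields good search strategies, and for bounded degree both objectives have polylogarithmic approximations. We show that directed graphs admit no such approximation unless P = NP. For every $\epsilon>0$, it is NP-hard to approximate the fill-in within $n^{1/2-\epsilon}$ and the factor size within $n^{1/4-\epsilon}$. Both are NP-hard to approximate within $n^{1/5-\epsilon}$ when every vertex is incident with at most three arcs. The bounds extend to arbitrary row and column permutations under threshold pivoting. On the positive side, a search strategy built from directed separators gives a randomized $O(\sqrt m\log^{3/2}n)$-approximation for the factor size, where $m$ is the number of nonzeros of the input.

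**Keywords:** Elimination Trees, Graph Searching, Minimum Fill-In, Vertex Separators, Hardness of Approximation

## 1 Introduction

Searching in a graph and factorizing a sparse matrix rely on the same combinatorial object. In the Graph Search Problem, a query to a vertex reveals which component of the remaining graph contains a hidden target. The resulting decision tree is an elimination tree. Read from the leaves up, it prescribes an order of pivots for Cholesky factorization.

The two tasks also share an algorithm: find a small vertex separator, place it at the top of the tree, and recurse. Szyfelbein [19] showed that this approximates the average-case search cost within $O(\sqrt{\log n})$. Agrawal, Klein and Ravi [2] showed that it approximates the size of the Cholesky factor within $O(\log^4 n)$ on graphs of bounded degree.

A general sparse matrix is not symmetric, so its pattern is a directed graph. Decision trees carry over to this setting, with strong components as responses, and they become the unsymmetric elimination trees of Eisenstat and Liu [8]. The separator algorithms carry over as well [1]. This suggests that the guarantees for factorization should also have a directed counterpart. We prove that they do not, for any polynomial-time method, unless P = NP.

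We use the model of Rose and Tarjan [18]. To *eliminate* a vertex $v$ of a digraph, add the arc $xy$ for all distinct $x,y$ such that $xv$ and $vy$ are arcs, and then delete $v$. For an ordering $\pi$ of an $n$-vertex digraph $G$, the *filled graph* $G_\pi$ consists of all arcs which are present at some moment when the vertices are eliminated according to $\pi$. We define

$$
\mathrm{fill}_G(\pi)=|E(G_\pi)|-|E(G)|,\qquad \mathrm{size}_G(\pi)=n+|E(G_\pi)|.
$$

Suppose that $G$ is the pattern of a matrix with a nonzero diagonal and that no numerical cancellation occurs. Then the first quantity counts the zeros destroyed by Gaussian elimination, and the second counts the nonzeros stored in the two triangular factors. The two objectives have the same optimal orderings, but their approximation ratios can differ.

### 1.1 Motivations and Applications

The order of pivots determines how much memory a sparse direct solver needs. Heuristics for choosing it in unsymmetric systems go back to the work of Markowitz on linear programming [14]. The same process describes the elimination of states from a Markov chain, where diagonal pivots are the natural choice.

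The exact problem has been known to be NP-hard since the work of Rose and Tarjan [18] and Gilbert [11]. That result leaves open whether an efficient method can always come close to the optimum. To the best of our knowledge, no polynomial inapproximability bound was known for either objective.

All our hard instances are strongly connected, so permuting the matrix to block triangular form does not simplify them.

### 1.2 Organization of the paper and our results

Section 2 contains the definitions and the known results that we use.

In Section 3, we prove that the directed fill-in is NP-hard to approximate within $n^{1/2-\epsilon}$ (Theorem 3). These instances are dense, so they say nothing about the factor size.

In Section 4, we give a second reduction, in which the arcs of the input are paid for as well. It shows that the factor size is NP-hard to approximate within $n^{1/4-\epsilon}$ (Theorem 4). We then reduce the degree and obtain a bound of $n^{1/5-\epsilon}$ for both objectives on digraphs with at most three arcs per vertex (Theorem 5). On undirected graphs of bounded degree, both objectives have $O(\log^4n)$-approximations [2, 15].

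In Section 5, we bound the factor size of a recursive ordering by the weighted cost of a search strategy. This yields a randomized approximation algorithm for the factor size with ratio $O(\min\{\sqrt m\log^{3/2}n,\ n^{2/3}\log n\})$, where $m=n+|E(G)|$ (Theorem 6).

Appendix A surveys related work. Appendix B contains the omitted proofs and extends the hardness results to threshold pivoting.

## 2 Notions and Preliminaries

Digraphs have no loops and no parallel arcs, but they may contain both $uv$ and $vu$. A set of vertices is *complete* if it spans all possible arcs. The *degree* of a vertex is the number of arcs incident with it, and $\deg^+(v)$ is its out-degree. We write $[k]=\{1,\dots,k\}$.

### 2.1 Elimination orderings

We study the following two problems.

> **Directed Fill-In Problem**
>
> **Input:** A digraph $G$.
>
> **Output:** An ordering $\pi$ of $V(G)$ minimizing $\mathrm{fill}_G(\pi)$.

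> **Factor Size Problem**
>
> **Input:** A digraph $G$.
>
> **Output:** An ordering $\pi$ of $V(G)$ minimizing $\mathrm{size}_G(\pi)$.

We denote the minimum factor size by $\mathrm{OPT}(G)$. When the ordering is clear, $u\prec v$ means that $u$ is eliminated before $v$. The filled graph has a standard description in terms of paths.

**Lemma 1 ([18]).** *For $u\ne v$, we have $uv\in E(G_\pi)$ if and only if $G$ contains a directed path from $u$ to $v$ whose internal vertices all precede both $u$ and $v$.*

We call such a path a *fill path*. A walk with the same property contains a fill path. We let

$$
I(u)=\{x: u\prec x,\ xu\in E(G_\pi)\},\qquad O(u)=\{x: u\prec x,\ ux\in E(G_\pi)\}.
$$

Counting each arc at its earlier end gives $\mathrm{size}_G(\pi)=n+\sum_u(|I(u)|+|O(u)|)$.

### 2.2 Acyclic partitions and directed cuts

Both reductions start from the same problem.

> **Acyclic Partition Problem**
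>
> **Input:** A digraph $D$.
>
> **Question:** Can $V(D)$ be partitioned into two sets $U_1,U_2$, each inducing an acyclic digraph?

**Theorem 1 ([5]).** *The Acyclic Partition Problem is NP-complete.*

A set $Y\subseteq V(G)$ is a *$c$-balanced cut* if both $Y$ and its complement have at least $cn$ vertices. Its *value* is the number of arcs leaving $Y$. Our algorithm uses the following result.

**Theorem 2 ([1]).** *There are a constant $c_0\in(0,1/4]$ and a randomized polynomial-time algorithm which, with high probability, finds in a given digraph a $c_0$-balanced cut of value at most $O(\sqrt{\log n})$ times the minimum value of a $1/4$-balanced cut.*

### 2.3 Basic bounds

**Lemma 2.** *Suppose that at some moment of the elimination $X$ and $Y$ are sets of remaining vertices, and that every $x\in X$ reaches every $y\in Y$ by a walk in $G$ whose internal vertices have been eliminated. Then $\mathrm{size}_G(\pi)\ge|X|\cdot|Y|$.*

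*Proof.* By Lemma 1, every pair in $X\times Y$ is an arc of $G_\pi$ or one of the $n$ pairs $(v,v)$. ∎

It will be convenient to use vertex weights. Let $B$ be a digraph with positive integer weights $\omega$. The *weighted fill-in* of an ordering of $B$ is the sum of $\omega(u)\omega(v)$ over all added arcs $uv$. The *blow-up* $B^\omega$ replaces each vertex $v$ by a complete set of $\omega(v)$ vertices, called its *class*. It replaces each arc $uv$ by all arcs from the class of $u$ to the class of $v$.

**Lemma 3.** *The minimum fill-in of $B^\omega$ equals the minimum weighted fill-in of $B$.*

*Proof.* See Appendix B.1. ∎

## 3 Hardness of the Directed Fill-In Problem

The reduction is based on a path $a\to x\to y\to b$ in which $a,b$ have weight $t$ and $x,y$ have weight $1$. Eliminating one of $x,y$ first costs $t$, while eliminating both before $a$ and $b$ costs more than $t^2$. A cheap ordering therefore has to choose between them. The rest of the construction makes these choices encode an acyclic partition.

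**Theorem 3.** *For every $\epsilon>0$, it is NP-hard to approximate the Directed Fill-In Problem within $n^{1/2-\epsilon}$, even on strongly connected digraphs.*

*Proof.* Take an instance of the Acyclic Partition Problem and let $D$ be the disjoint union of two copies of it. This does not change the answer. Let $N=|V(D)|$, and let $t\ge N^2$ be an integer to be chosen later. We build a weighted digraph $B$ in three steps.

1. For each $v\in V(D)$, create a path
$$a_v\to x_v\to y_v\to b_v.$$
For each arc $e=vw$ of $D$, create vertices $c_e,d_e,c'_e,d'_e$ and the arcs
$$c_e\to x_v,\qquad c_e\to d_e\to b_w,\qquad y_v\to c'_e,\qquad a_w\to d'_e\to c'_e.$$
The resulting digraph is acyclic. Take its transitive closure.

2. Add a vertex $q$, joined to every other vertex in both directions.

3. For every $v\in V(D)$ and every arc $e=vw$ of $D$, delete the two *cheap* arcs $a_vy_v$ and $x_vb_v$, and the *forbidden* arcs
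$$a_vb_v,\quad c_eb_w,\quad a_wc'_e,\quad qx_v,\quad y_vq,\quad d_eq,\quad qd'_e.$$

The vertices $x_v,y_v$ have weight $1$, the vertex $q$ has weight $t^2$, and all other vertices have weight $t$. Thus adding a cheap arc costs $t$, and adding a forbidden arc costs at least $t^2$. Every vertex reaches $q$, and is reached from $q$, in at most two steps. Hence $B$ is strongly connected.

**Lemma 4.** *If $D$ has an acyclic partition, then $B$ has an ordering of weighted fill-in at most $2Nt$.*

*Proof.* Let $U_1,U_2$ be the partition. We require

$$
y_v\prec b_v\prec x_v\prec a_v\quad(v\in U_1),\qquad x_v\prec a_v\prec y_v\prec b_v\quad(v\in U_2),
$$

and, for every arc $e=vw$ of $D$,

$$
x_v\prec c_e\prec d_e\prec b_w,\qquad y_v\prec c'_e\prec d'_e\prec a_w.
$$

We first check that these requirements contain no cycle. A chain of requirements which enters the four vertices of $w$ at $b_w$ can leave them only if $w\in U_1$. In that case it leaves through $x_w$ and arrives at some $b_{w'}$ with $ww'\in E(D)$. Likewise, a chain which enters at $a_w$ can leave only if $w\in U_2$, and it then arrives at some $a_{w'}$. A cycle of requirements would therefore give a cycle in $D[U_1]$ or in $D[U_2]$.

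Choose an ordering satisfying the requirements and put $q$ last. Then $q$ is not internal to any fill path, so every added arc is one of the arcs deleted in Step 3. No forbidden arc is added:

- The only path from $a_v$ to $b_v$ avoiding $q$ passes through both $x_v$ and $y_v$, and we have $b_v\prec x_v$ or $a_v\prec y_v$.
- The only path from $c_e$ to $b_w$ avoiding $q$ passes through $d_e$, and $c_e\prec d_e$. The only such path from $a_w$ to $c'_e$ passes through $d'_e$, and $c'_e\prec d'_e$.
- The vertices $x_v$ and $d'_e$ precede all their in-neighbors, so they gain no incoming arcs.
- The vertices $y_v$ and $d_e$ precede all their out-neighbors, so they gain no outgoing arcs.

Only the $2N$ cheap arcs can be added. ∎

**Lemma 5.** *If $B$ has an ordering of weighted fill-in less than $t^2$, then $D$ has an acyclic partition.*

*Proof.* Call the vertices $a_v,b_v,c_e,c'_e$ *plain*. They have weight $t$ and are joined to $q$ in both directions. If each of the two copies had a plain vertex after $q$, then eliminating $q$ would add an arc of cost $t^2$ between the copies. So in one copy all plain vertices precede $q$. It suffices to partition this copy.

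The ordering adds no forbidden arc. Apply Lemma 1 to the path $q\to a_v\to x_v$. Since $a_v\prec q$ and $qx_v$ is forbidden, we get $x_v\prec a_v$. The same argument, applied to the other two-arc paths with a plain middle vertex, gives for every arc $e=vw$

$$
x_v\prec c_e,\qquad y_v\prec c'_e,\qquad d_e\prec b_w,\qquad d'_e\prec a_w,
$$

and $y_v\prec b_v$ for every $v$.

Since $d_e\prec b_w$ and $c_eb_w$ is forbidden, the path $c_e\to d_e\to b_w$ forces $c_e\prec d_e$. Similarly, $c'_e\prec d'_e$. Consequently

$$
x_v\prec b_w\quad\text{and}\quad y_v\prec a_w\qquad\text{for every arc }vw.\tag{1}
$$

As $a_vb_v$ is forbidden, one of $x_v,y_v$ comes after one of $a_v,b_v$. We know that $x_v\prec a_v$ and $y_v\prec b_v$, so $b_v\prec x_v$ or $a_v\prec y_v$. Put $v$ in $U_1$ in the first case and in $U_2$ otherwise.

By (1), every arc $vw$ inside $U_1$ satisfies $x_v\prec b_w\prec x_w$. Every arc $vw$ inside $U_2$ satisfies $y_v\prec a_w\prec y_w$. Hence both sets induce acyclic digraphs. ∎

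We now complete the proof of the theorem. The blow-up $G=B^\omega$ is strongly connected and has $n=t^2+O(N^2t)=O(t^2)$ vertices. By Lemmas 3, 4 and 5, its minimum fill-in is at most $2Nt$ if $D$ has an acyclic partition, and at least $t^2$ otherwise. Take $t=N^C$ for a sufficiently large constant $C=C(\epsilon)$. The reduction runs in polynomial time, and for large $N$ the gap $t/(2N)$ exceeds $n^{1/2-\epsilon}$. ∎

## 4 Hardness of the Factor Size Problem

The previous construction relied on many arcs which were present from the start and hence free. For the factor size, we need a gadget which is sparse but becomes dense under a wrong ordering.

Our gadget is a layered network of width $k^2$ with $O(k^3)$ arcs. It can be eliminated cheaply from its first layer onward if few remaining vertices feed into it. It can also be eliminated cheaply from its last layer backward if it feeds into few remaining vertices. Otherwise it produces $\Omega(k^4)$ arcs. The two directions will correspond to the two parts of the partition.

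Gadgets interact through vertices called *ports*. Each gadget is fed by $k^2$ ports with the same $k$ in-neighbors, so it benefits when these are eliminated before it. It is also fed by $k$ ports with disjoint sets of $k$ in-neighbors, so it benefits when those are eliminated after it. Every port plays the first role for some gadgets and the second role for another gadget. This creates a precedence constraint between gadgets which use the same direction.

**Theorem 4.** *For every $\epsilon>0$, it is NP-hard to approximate the Factor Size Problem within $n^{1/4-\epsilon}$, even on strongly connected digraphs.*

### 4.1 The construction

Let $D$ be an instance of the Acyclic Partition Problem with $N$ vertices. Deleting a vertex with no incoming arc does not change the answer, so we assume that there are none. Let $k$ be a multiple of $100$. We regard $[k]^2$ as a grid in which $(i,j)$ lies in *row* $i$ and *column* $j$. The digraph $G$ has three kinds of vertices.

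**The core.** This is a complete set $K$ of $k^2$ vertices, partitioned into *blocks* $K_1,\dots,K_k$ of size $k$.

**The gadgets.** For each $v\in V(D)$ and $g\in[k]^2$, there is a gadget $\Gamma(v,g)$. Its *group* is the row of $g$. The gadget has four layers $L_0,L_1,L_2,L_3$, each a copy of $[k]^2$. It contains

- all arcs from $L_0$ to $L_1$ between vertices of the same row,
- all arcs from $L_1$ to $L_2$ between vertices of the same column,
- all arcs from $L_2$ to $L_3$ between vertices of the same row.

**The ports.** For each arc $e=vw$ of $D$, each $i\in[k]$ and each $g\in[k]^2$, there is an *in-port* $z(e,i,g)$. It receives an arc from every vertex of $K_i$, and it sends arcs to

- all vertices of row $i$ in layer $L_0$ of $\Gamma(v,g)$, for which it is a *private* port;
- the vertex at position $g$ in layer $L_0$ of every gadget of $w$ in group $i$, for which it is a *shared* port.

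There is also an *out-port* $z'(e,i,g)$. It is defined in the same way, with $L_3$ in place of $L_0$ and all arcs reversed.

The digraph has $O(N^2k^4)$ vertices and $O(N^2k^5)$ arcs. Reversing all arcs gives an isomorphic digraph: exchange $L_j$ with $L_{3-j}$ and in-ports with out-ports. By Lemma 1, reversing all arcs does not change the factor size of an ordering. We refer to this as the *symmetry* of $G$.

Consider a gadget of $w$ in group $i$, an arc $e$ entering $w$, and a position $p\in[k]^2$. The corresponding *straight path* starts at $z(e,i,p)$, visits position $p$ in all four layers, and ends at $z'(e,i,p)$. Every vertex outside $K$ lies on a straight path, so $G$ is strongly connected.

### 4.2 From a partition to an ordering

**Lemma 6.** *If $D$ has an acyclic partition, then $\mathrm{OPT}(G)=O(N^3k^5)$.*

*Proof.* Let $U_1,U_2$ be the partition. We use the following ordering.

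1. Process the vertices $w\in U_1$ in a topological order of $D[U_1]$. For each of them, eliminate the in-ports of all arcs entering $w$. Then eliminate each gadget of $w$ in the order $L_0,L_1,L_2,L_3$.
2. Process the vertices $w\in U_2$ in a topological order of $D[U_2]$. For each of them, eliminate the out-ports of all arcs entering $w$. Then eliminate each gadget of $w$ in the order $L_3,L_2,L_1,L_0$.
3. Eliminate the remaining ports, and finally $K$.

There are only $O(N^2k^5)$ ordered pairs with one end in $K$ and the other in $K$ or at a port. Consider any other arc of the filled graph, together with a fill path for it. The path has no internal vertex in $K$, so it meets exactly one gadget. Assign the arc to that gadget.

Let $\Gamma$ be a gadget in group $i$ of a vertex in $U_1$. All shared in-ports of $\Gamma$ are eliminated before $\Gamma$. All its private in-ports are eliminated after it, either later in Step 1 or in Step 3. We count the arcs assigned to $\Gamma$ according to their tails.

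- **The tail is a shared in-port, or lies in $L_0\cup L_1\cup L_2$.** The second vertex of the path comes after the tail, so it is the head. These are arcs of $G$, and there are $O(k^3+Nk^2)$ of them.
- **The tail lies in $L_3$.** Such a vertex is adjacent to at most $2N$ out-ports. The head is one of these ports or lies in one of their blocks. This gives $O(Nk^3)$ arcs.
- **The tail is a private in-port.** There are at most $Nk$ such ports. The head is a vertex or an out-port of $\Gamma$, which leaves $O(Nk^2)$ choices. This gives $O(N^2k^3)$ arcs.
- **The tail lies in $K$.** Then the head lies in $\Gamma$, and the second vertex of the path is an in-port which precedes the head. This port must be shared, so the tail lies in $K_i$. This gives at most $4k^3$ arcs.

By symmetry, the same bounds hold for the gadgets of vertices in $U_2$. Each of the $Nk^2$ gadgets is therefore assigned $O(N^2k^3)$ arcs. ∎

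### 4.3 From an ordering to a partition

**Lemma 7.** *If $D$ has no acyclic partition, then $\mathrm{OPT}(G)\ge10^{-8}k^6$.*

*Proof.* Suppose that some ordering has size less than $10^{-8}k^6$. Let $\delta=1/100$.

We first assign a direction to each gadget. Every column has $2k$ vertices in $L_1\cup L_2$. Call the last $\delta k$ of them in the ordering *late*. A gadget thus has $\delta k^2$ late vertices. It is *forward* if at least half of them lie in $L_2$, and *backward* otherwise.

Let $U_1$ consist of the vertices of $D$ with at least $k^2/2$ forward gadgets, and let $U_2=V(D)\setminus U_1$. One of these sets contains a directed cycle $\mathcal C$. By symmetry, we may assume that it is $U_1$.

Call a vertex $u$ *narrow* if $|I(u)|<\delta k^2$. A forward gadget is *regular* if its layer $L_2$ contains at least $\delta k^2/4$ narrow late vertices. The earliest of these vertices is the *witness* of the gadget.

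A forward gadget which is not regular has at least $\delta k^2/4$ vertices which are not narrow. It contributes at least $\delta^2k^4/4$ to $\sum_u|I(u)|$, so there are fewer than $0.01k^2$ such gadgets. Hence every vertex $v$ of $\mathcal C$ has at least $0.49k^2$ regular gadgets. Sort their witnesses according to the ordering. Let $\tau_v$ be witness number $k^2/5$, and let $\sigma_v$ be witness number $2k^2/5$.

The first claim says that the core cannot be eliminated early.

**Claim 1.** *For every vertex $v$ of $\mathcal C$, at least $\delta k^2$ vertices of $K$ come after $\sigma_v$.*

*Proof.* Suppose otherwise, and consider the moment just after $\sigma_v$ is eliminated. All but at most $\delta k$ blocks contain an eliminated vertex. At least $0.09k^2$ regular gadgets of $v$ still have their witness, and they belong to at least $0.09k$ groups. So we can choose $0.08k$ of these gadgets, from distinct groups $i$, such that each corresponding block $K_i$ contains an eliminated vertex.

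Each chosen gadget has at least $\delta k^2/4$ remaining vertices in $L_2$. Fix an arc entering $v$ and take the straight paths through these vertices. We obtain at least

$$
0.08k\cdot\delta k^2/4=2\cdot10^{-4}k^3
$$

vertex-disjoint paths, each containing a remaining vertex.

Let $X$ consist of the last remaining vertex along each path, and let $Y$ consist of the first. From any $x\in X$, we can follow its path to the end and move to an eliminated vertex of $K$. Similarly, every $y\in Y$ is reached along its path from an eliminated vertex of $K$. Since $K$ is complete, Lemma 2 applies. It shows that the size is at least $4\cdot10^{-8}k^6$, a contradiction. ∎

The second claim describes the state of the ports when a witness is eliminated.

**Claim 2.** *Let $u$ be the witness of a gadget $\Gamma(v,g)$ in group $i$.*

1. *For every arc $e$ entering $v$, at most $2\delta k^2$ of the ports $z(e,i,p)$, $p\in[k]^2$, come after $u$.*
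2. *Suppose that at least $\delta k^2$ vertices of $K$ come after $u$. Then for every arc $e$ leaving $v$, at most $3\delta k$ of the ports $z(e,r,g)$, $r\in[k]$, precede $u$.*

*Proof.* Let $j$ be the column of $u$. Call row $r$ *open* if the vertex $(r,j)$ of $L_1$ precedes $u$. Since $u$ is late, at most $\delta k$ rows are not open. A vertex of $L_0$ in an open row either precedes $u$ or belongs to $I(u)$.

For the first part, let $p$ be a position in an open row such that $z(e,i,p)$ comes after $u$. Either the vertex of $L_0$ at position $p$ belongs to $I(u)$, or it precedes $u$ and the port belongs to $I(u)$. As $u$ is narrow, there are fewer than $\delta k^2$ such positions. The rows which are not open contain at most $\delta k^2$ further positions.

For the second part, note that fewer than $\delta k$ rows of $L_0$ are contained in $I(u)$. Discard these rows and the rows which are not open. Let $r$ be one of the other rows, and suppose that $z(e,r,g)\prec u$. This port has an arc to a vertex of row $r$ of $L_0$ which precedes $u$. Hence every vertex of $K_r$ reaches $u$ by a path whose internal vertices precede $u$.

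If some vertex of $K_r$ preceded $u$, then all vertices of $K$ after $u$ would belong to $I(u)$, because $K$ is complete. This is impossible, since $u$ is narrow. So $K_r\subseteq I(u)$, which can hold for fewer than $\delta k$ values of $r$. Together with the discarded rows, this gives at most $3\delta k$ ports. ∎

We are now ready to derive a contradiction. The witnesses $\tau_v$ cannot increase all the way around $\mathcal C$. So $\mathcal C$ has an arc $e=vw$ with $\tau_w\prec\tau_v$.

The first $k^2/5$ witnesses of $w$ belong to at least $k/5$ groups. Let $R$ be a set of exactly $k/5$ of these groups. Let $J$ be the set of all $g$ such that $\Gamma(v,g)$ has a witness $u$ with $\tau_v\prec u\preceq\sigma_v$. Then $|J|=k^2/5$. Consider the $k^3/25$ ports $z(e,i,g)$ with $i\in R$ and $g\in J$.

- By the first part of Claim 2, at most $2\delta k^2|R|$ of them come after $\tau_w$.
- By Claim 1 and the second part of Claim 2, at most $3\delta k|J|$ of them precede $\tau_w$.

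Therefore

$$
\frac{k^3}{25}\le\frac{2\delta k^3}{5}+\frac{3\delta k^3}{5}=\frac{k^3}{100},
$$

a contradiction. ∎

*Proof of Theorem 4.* Lemmas 6 and 7 give a gap of $\Omega(k/N^3)$ on a strongly connected digraph with $n=O(N^2k^4)$ vertices. Take $k=100N^C$ for a sufficiently large constant $C=C(\epsilon)$. The reduction runs in polynomial time, and for large $N$ the gap exceeds $n^{1/4-\epsilon}$. ∎

### 4.4 Digraphs of degree three

**Lemma 8.** *Let $G$ be a strongly connected digraph with $n\ge2$ vertices, and let $m=n+|E(G)|$. One can construct in polynomial time a strongly connected digraph $G'$ of maximum degree $3$ with $O(m)$ vertices such that*

$$
\mathrm{OPT}(G)\le\mathrm{OPT}(G')\le\mathrm{OPT}(G)+O(m\log m).
$$

*Proof.* Replace each vertex $v$ by a directed cycle $Z_v$. In cyclic order, it consists of one *in-node* for each arc entering $v$, a *center*, and one *out-node* for each arc leaving $v$. Each arc of $G$ now joins its out-node to its in-node.

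For the lower bound, take an ordering of $G'$ and order $V(G)$ by the last eliminated nodes of the cycles. Let $uv$ be an arc of the resulting filled graph of $G$, and fix a fill path for it. Consider the moment just before the first of $Z_u,Z_v$ loses its last node. At this moment, the cycles of all internal vertices of the path have been eliminated.

Follow the corresponding path in $G'$ from a remaining node of $Z_u$ to a remaining node of $Z_v$. Its segment between the last remaining node in $Z_u$ and the first remaining node in $Z_v$ is a fill path. So the filled graph of $G'$ has an arc from $Z_u$ to $Z_v$. Distinct arcs $uv$ give distinct such arcs.

For the upper bound, we first eliminate all nodes other than the centers. Throughout this phase, every in-node has exactly one outgoing arc, which leads to the next in-node or to the center. Eliminating an in-node therefore only moves the heads of its incoming arcs to its successor. Symmetrically, eliminating an out-node only moves the tails of its outgoing arcs to its predecessor.

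We proceed in $O(\log m)$ rounds. In each round and each cycle, eliminate the remaining in-nodes at odd positions among the in-nodes, and likewise for the out-nodes. Each end of an arc moves at most once per round, so $O(m\log m)$ arcs appear in total. After the last round, the digraph on the centers is $G$, and we finish with its optimal ordering. ∎

**Theorem 5.** *For every $\epsilon>0$, both the Factor Size Problem and the Directed Fill-In Problem are NP-hard to approximate within $n^{1/5-\epsilon}$ on strongly connected digraphs of maximum degree $3$.*

*Proof.* Apply Lemma 8 to the digraph from Section 4.1, with $k=100N^C$. The result has $O(N^2k^5)$ vertices and arcs. If $D$ has an acyclic partition, then both optima are $O(N^3k^5\log k)$. Otherwise, both are at least $10^{-8}k^6-O(N^2k^5)$. The gap is $\Omega(k/(N^3\log k))$, which exceeds $n^{1/5-\epsilon}$ when $C$ and $N$ are sufficiently large. ∎

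## 5 Ordering by searching

We now return to search strategies. In a digraph, the response to a query is the strong component containing the target. We show that the usual recursive strategy gives a polynomial approximation ratio for the factor size. The first step is that a small factor implies small separators.

**Lemma 9.** *Let $C$ be a strongly connected induced subgraph of $G$ with at least two vertices. There is a set $S\subseteq V(C)$ with $|S|\le\sqrt{\mathrm{OPT}(G)}+1$ such that every strong component of $C-S$ has at most $|V(C)|/2$ vertices.*

*Proof.* Restrict an optimal ordering of $G$ to $C$. By Lemma 1, its size is at most $\mathrm{OPT}(G)$. We work with this ordering of $C$. Let $v$ be the first vertex such that the prefix ending at $v$ has a strong component $W$ with more than $|V(C)|/2$ vertices. Then $v\in W$.

Lemma 2 gives $|I(v)|\cdot|O(v)|\le\mathrm{OPT}(G)$. Reversing all arcs if necessary, assume that $|O(v)|\le\sqrt{\mathrm{OPT}(G)}$. Let $S=O(v)\cup\{v\}$.

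Every vertex of $W$ is reachable from $v$ within the prefix. Hence a path starting in $W$ can leave the prefix only by entering $O(v)$. A strong component of $C-S$ which meets $W$ therefore consists of vertices preceding $v$. By the choice of $v$, it has at most $|V(C)|/2$ vertices. Any other strong component is disjoint from $W$, so it satisfies the same bound. ∎

**Lemma 10.** *There is a randomized polynomial-time procedure* Separator *with the following property. Given $C$ as in Lemma 9, with high probability it returns a set $S$ of size $O(\sqrt{\mathrm{OPT}(G)\log n})$ such that every strong component of $C-S$ has at most $(1-c_0)|V(C)|$ vertices.*

*Proof.* Split each vertex $u$ of $C$ into an arc $u^-u^+$, and replace each arc $uv$ by $u^+v^-$.

Let $S^*$ be the set from Lemma 9. List the strong components of $C-S^*$ in reverse topological order. Let $A$ be the union of the shortest initial segment, possibly empty, for which $2|A|+|S^*|\ge|V(C)|/2$. Then $2|A|+|S^*|\le3|V(C)|/2$. The set

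$$
\{u^-,u^+:u\in A\}\cup\{u^-:u\in S^*\}
$$

is therefore a $1/4$-balanced cut of the split digraph, and its value is $|S^*|$.

By Theorem 2, we can find a $c_0$-balanced cut $Y$ of value $O(\sqrt{\mathrm{OPT}(G)\log n})$. Let $S$ consist of all $u$ such that $u^-$ or $u^+$ is the tail of an arc leaving $Y$.

A strong component of $C-S$ with at least two vertices stays strongly connected after splitting, and none of its arcs leaves $Y$. It thus lies on one side of the cut and has at most $(1-c_0)|V(C)|$ vertices. Components with one vertex satisfy this bound as well. ∎

**Theorem 6.** *There is a randomized polynomial-time algorithm for the Factor Size Problem which, with high probability, achieves the approximation ratio*

$$
O\left(\min\left\{\sqrt m\,\log^{3/2}n,\ n^{2/3}\log n\right\}\right),\qquad m=n+|E(G)|.
$$

*Proof.* The algorithm returns $\pi=\mathrm{Order}(G)$, defined as follows.

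> **Algorithm 1:** $\mathrm{Order}(H)$
>
> For each strong component $C$ of $H$, in topological order:
>
> 1. If $C$ has one vertex, let $S_C=V(C)$. Otherwise, let $S_C=\mathrm{Separator}(C)$.
> 2. Output $\mathrm{Order}(C-S_C)$, followed by the vertices of $S_C$ in any order.

For a vertex $u$, let $C(u)$ be the component $C$ with $u\in S_C$. For a vertex $x$, let $Q(x)=\{u:x\in V(C(u))\}$. This is the set of queries made for the target $x$ by a searcher who queries the whole separator of each candidate component.

**Lemma 11.** $\ |E(G_\pi)|\le\sum_{x\in V(G)}\deg^+(x)\cdot|Q(x)|.$

*Proof.* Consider an arc of $G$ leaving $C(u)$. Its head lies in the separator of a component strictly containing $C(u)$, or in a topologically later component at some level of the recursion. In both cases, the head comes after $u$. Hence all internal vertices of a fill path starting at $u$ lie in $C(u)$.

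Charge each arc $uv$ of $G_\pi$ to the last arc $xv$ of one of its fill paths. Then $x\in V(C(u))$, so $u\in Q(x)$. Thus the arc $xv$ is charged at most $|Q(x)|$ times. ∎

The right-hand side is a weighted average-case search cost in the sense of [19], with unit query costs and out-degrees as weights.

By Lemma 10, the recursion has depth $O(\log n)$, so $|Q(x)|=O(\sqrt{\mathrm{OPT}(G)}\log^{3/2}n)$ for every $x$. Since $\mathrm{OPT}(G)\ge m$, we obtain

$$
\mathrm{size}_G(\pi)=O\left(m\sqrt{\mathrm{OPT}(G)}\,\log^{3/2}n\right)=O\left(\sqrt m\,\log^{3/2}n\right)\cdot\mathrm{OPT}(G).
$$

Every ordering has size at most $n^2$, so the ratio is also at most $n^2/m$. Finally,

$$
\min\left\{\sqrt m\log^{3/2}n,\ \frac{n^2}{m}\right\}\le\left(\sqrt m\log^{3/2}n\right)^{2/3}\left(\frac{n^2}{m}\right)^{1/3}=n^{2/3}\log n.\qquad∎
$$

## 6 Conclusions and further work

We have shown that elimination orderings of digraphs are NP-hard to approximate within polynomial factors, both for the fill-in and for the factor size. The polylogarithmic guarantees known for symmetric matrices of bounded degree therefore have no unsymmetric counterpart, unless P = NP.

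Our bounds are not tight. For the factor size, the hardness exponent is $1/4$ and the algorithmic exponent is $2/3$. For bounded degree, they are $1/5$ and $1/2$. For the directed fill-in we give no algorithm, and we do not know whether $1/2$ is the right exponent.

Our lower bounds cover diagonal pivots and, by Appendix B.2, threshold pivoting. We have not proved them for the purely structural model in which every nonzero entry may serve as a pivot.

Finally, both reductions depend on the directions of the arcs. They do not settle the approximability of Minimum Fill-In in undirected graphs.

## A Related work

We group the closest results by the type of graph and the objective.

**Undirected graphs, search cost.** The average-case cost with arbitrary weights and query costs has an $O(\sqrt{\log n})$-approximation [19]. Further cost models are studied in [20]. With uniform costs, the worst-case version is treedepth, for which Anand [3] gives an $O(\log n)$-approximation.

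**Undirected graphs, factor size.** Recursive separation was introduced in this setting by George [10] under the name nested dissection. Agrawal, Klein and Ravi [2] proved the ratio $O(\sqrt d\log^4n)$ for maximum degree $d$, and the ratio $O(m^{1/4}\log^{3.5}n)$ in general. Constant ratios are excluded under the Small Set Expansion Hypothesis [21]. Bonnet [6] proves constant-factor hardness for treewidth and related parameters, including interval completion.

**Undirected graphs, fill-in.** The problem is NP-hard [22] and has no PTAS unless P = NP [7]. Natanzon, Shamir and Sharan [15] approximate it within a factor of eight times the optimum, and within $O(d^{2.5}\log^4(nd))$ for maximum degree $d$. It is fixed-parameter tractable, even in subexponential time [9, 13].

**Directed graphs.** Rose and Tarjan [18] developed the elimination model and established its NP-completeness, with a correction by Gilbert [11]. These are the closest predecessors of our hardness results. Kelly-width [12] is a min-max measure defined by the same elimination process. Related problems in automatic differentiation are NP-complete [4, 16].

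**Techniques.** Replacing vertices by complete sets or by cycles is standard, and the gadget of Section 4 is a butterfly-type network. Choices between two precedence constraints, as in Section 3, appear in Papadimitriou's polygraphs [17]. Algorithm 1 is directed nested dissection, with components arranged in the bordered block triangular manner of [8]. Lemma 9 adapts the separator lower bound of [2] to digraphs.

## B Omitted proofs

### B.1 Proof of Lemma 3

Given an ordering of $B$, eliminate $B^\omega$ class by class in this order. Consider a fill path between the classes of distinct vertices $u$ and $v$. It projects to a walk in $B$ in which every vertex other than $u$ and $v$ precedes both. This walk contains a fill path from $u$ to $v$. No arcs can be added inside a class. So the fill-in of $B^\omega$ is at most the weighted fill-in of the given ordering.

Conversely, fix an ordering of $B^\omega$ with fill-in $F$. Choose one representative from each class, independently and uniformly at random. The representatives induce a copy of $B$ and inherit an ordering. By Lemma 1, every arc added in this copy is also added in $B^\omega$.

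An added arc of $B^\omega$ between the classes of $u$ and $v$ joins two representatives with probability $1/(\omega(u)\omega(v))$. Hence the expected weighted fill-in of the inherited ordering is at most $F$. Some choice of representatives achieves this bound. ∎

### B.2 Threshold pivoting

Fix a rational number $\theta\in(0,1]$. Under *threshold pivoting*, rows and columns may be permuted independently. An entry of the current Schur complement is an admissible pivot if its absolute value is at least $\theta$ times the largest absolute value in its column.

**Corollary 1.** *For every fixed $\theta$, Theorems 3, 4 and 5 also hold for the problem of choosing an admissible pivot sequence for an integer matrix, with nonzeros counted in exact arithmetic.*

*Proof.* Given $G$, let $A$ have diagonal entries $\lceil n/\theta\rceil$, entries $-1$ at the arcs of $G$, and zeros elsewhere. Write $s_j=\sum_{i\ne j}|a_{ij}|$. We maintain the invariant that all off-diagonal entries are nonpositive and that $s_j<\theta a_{jj}$ for every column $j$. It implies that the admissible pivots are exactly the diagonal entries.

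Pivoting on $a_{pp}$ replaces $a_{ij}$ by $a_{ij}-a_{ip}a_{pj}/a_{pp}$. The subtracted term is nonnegative, so off-diagonal entries remain nonpositive and never cancel.

Let $\xi=a_{jp}a_{pj}/a_{pp}\ge0$. The new diagonal entry of column $j$ is $a_{jj}-\xi$. Since $s_p<a_{pp}$, the new off-diagonal sum is at most

$$
s_j-|a_{pj}|+|a_{pj}|\cdot\frac{s_p-|a_{jp}|}{a_{pp}}\le s_j-\xi<\theta(a_{jj}-\xi).
$$

So the invariant is preserved. Admissible pivot sequences therefore correspond exactly to orderings $\pi$ of $G$, and the off-diagonal nonzeros of the factors are exactly the arcs of $G_\pi$. ∎
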